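\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent Proof.\quad}{\hfill$\square$\bigskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When does the optimal singular control of a linear\\ stochastic Volterra equation jump?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the monotone control of the stochastic Volterra integral equation
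\[
X(t)=\phi(t)+\sigma\int_0^t h(t-s)\,dB(s)+\int_{[0,t]}h(t-s)\,d\xi(s).
\]
The noise and the control share an absolutely continuous kernel $h$, which is smooth away from the origin and satisfies a regular variation condition there. The horizon is finite and the running cost is uniformly convex with Lipschitz derivative. The control has a smooth deterministic unit cost, positive at the horizon, and no fixed cost.

\medskip\noindent For $\sigma>0$ we show that the optimal control acts on a perfect set of Lebesgue measure zero. It is continuous after time zero for all data if and only if $h(0)\neq0$ or $h'\notin L^2$. For the fractional kernel $t^{\alpha-1}$, $\alpha\ge1$, the data play no role: after time zero the control is almost surely continuous if $\alpha\le3/2$, and it jumps with positive probability if $\alpha>3/2$. When $h(0)=0$ and $h'\in L^2$, each nondegenerate impulse of the noiseless problem survives small noise, with probability tending to one, as a true jump of asymptotically full size.

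\medskip\noindent We apply the results to harvesting with a distributed lag and to linear diffusions.
\end{abstract}

\paragraph{MSC(2020):} 93E20, 60H20, 60H07, 60G17, 49N25.

\paragraph{Keywords:} Singular control; stochastic Volterra integral equation; impulses; fractional kernel; maximum principle; optimal harvesting.

\section{Introduction}

Think of a fishery in which a catch, or an environmental shock, takes effect gradually. Suppose that a unit taken at time $s$ has lowered the stock by $h(t-s)$ at time $t$. The shortfall of the stock from a reference level is then
\begin{equation}\label{state}
X(t)=\phi(t)+\sigma\int_0^t h(t-s)\,dB(s)+\int_{[0,t]}h(t-s)\,d\xi(s),
\end{equation}
where $B$ is a Brownian motion and the nondecreasing process $\xi$ is the cumulative harvest. The manager minimises
\begin{equation}\label{cost}
J(\xi)=\E\Big[\int_0^T f(t,X(t))\,dt+\int_{[0,T]}\rho(t)\,d\xi(t)\Big].
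\end{equation}
Here $f$ is uniformly convex in the state and $\rho$ is the net unit cost, which is negative when harvesting is profitable.

Agram, Labed, \O ksendal and Yakhlef \cite{ALOY} derived maximum principles for singular control of Volterra equations. They point out that the optimal control may be a local time on a threshold curve, increasing only on a null set of times. This is the classical picture for $h\equiv1$ \cite{KS}: after a possible initial jump, the control is singular and continuous. The optimality conditions leave open whether this picture survives memory.

We show that singularity survives, while continuity fails beyond a sharp threshold. Call the kernel \emph{soft} if $h(0)=0$ and $h'\in L^2$. Under the regularity assumptions (A1) and (A2) of Section 3, which include $\rho(T)>0$, we prove the following for $\sigma>0$.
\begin{itemize}
\item The set of action times is Lebesgue null and has no isolated point (Theorem \ref{singular}).
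\item If $h$ is not soft, the optimal control never jumps after time zero (Theorem \ref{continuous}).
\item If $h$ is soft, it does jump for suitable data. In fact, small noise does not smear out a nondegenerate deterministic impulse, even over a short interval (Theorem \ref{stable}).
\item If $h$ vanishes at the origin to an order greater than $1/2$, jumps occur with positive probability for all data and every noise level (Theorem \ref{always}).
\end{itemize}
So a lag alone produces lumpy harvesting, with convex costs, smooth data and continuous noise. For fractional kernels the critical order is $3/2$.

We know of no earlier result that decides the presence of jumps in terms of the kernel of a stochastic problem. For convex control of diffusions, Soner and Shreve \cite{SS} constructed an optimal continuous reflection in the plane. Kruk \cite{Kr} and Dianetti and Ferrari \cite{DF} characterised optimal controls by a modified Skorokhod problem, which allows jumps along flat pieces of the free boundary. Their costs are strictly convex in the controlled direction, which corresponds to $h(0)\ne0$. Jumps at positive times are known in nonconvex problems \cite{DFM}.

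In infinite dimensions, Federico, Ferrari, Riedel and R\"ockner \cite{FFRR} proved smooth fit when the control direction is an eigenvector of the drift, the analogue of an exponential kernel. A pure delay can be removed by a change of state \cite{AFPV}. In \cite{FFS} the control acts through a kernel that vanishes at zero, but the noise acts directly. Without noise, atoms of optimal measures are familiar. See \cite{AS} for memory kernels, and \cite{JLS} for the closely related touch points of higher-order state constraints. The deterministic arguments move an impulse both forward and backward in time, and an adapted control cannot be moved backward.

Our model is linear, with additive noise and density-independent prices. We do not treat the multiplicative noise or the density-dependent prices of \cite{ALOY}, and we do not identify the continuous part of the control with a semimartingale local time.

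Section 2 collects tools for estimating conditional Hida--Malliavin derivatives. Section 3 contains the main results and Section 4 the applications. Existence and the maximum principle are proved in the Appendix.

\section{Hida--Malliavin derivatives and resampling}

Let $(\cF_t)$ be the augmented filtration of $B$, and write $\E_t$, $\PP_t$ for conditioning on $\cF_t$. All martingales are continuous. Hence a continuous process with integrable supremum has a continuous optional projection.

A square integrable $\cF_T$-measurable variable $\Gamma$ with values in a separable Hilbert space has a representation
\[
\Gamma=\E\Gamma+\int_0^T\cD_t\Gamma\,dB(t).
\]
By \cite{AaOPU}, $\cD_t\Gamma=\E_t[D_t\Gamma]$, where $D_t$ is the Hida--Malliavin derivative. We estimate it by resampling the noise, as in Geiss and Ylinen \cite{GY}. Given $t$ and $\eps$, let $B^\eps$ be obtained from $B$ by replacing its increments on $(t,t+\eps]$ with those of an independent Brownian motion. Let $\Gamma^\eps$ be the same functional of $B^\eps$ as $\Gamma$ is of $B$.

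\begin{lemma}\label{resample}
Let $\Gamma$ be as above and let $g$ be a bounded $\cF_T$-measurable random variable. For a.e.\ $t$ the following hold.
\begin{enumerate}
\item If $\E_t\|\Gamma-\Gamma^\eps\|^2\le\eps v_\eps$ and $v_\eps\to v$ in probability as $\eps\downarrow0$, then $\|\cD_t\Gamma\|^2\le v$.
\item If $\E_t|g-g^\eps|^2\le C\eps$ for all small $\eps$, then $|\cD_t(g^2)|^2\le4C\,\E_t[g^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The increment $\zeta=B(t+\eps)-B(t)$ is independent of $B^\eps$. Therefore
\[
\frac1\eps\E_t[(\Gamma-\Gamma^\eps)\zeta]=\frac1\eps\E_t\int_t^{t+\eps}\cD_s\Gamma\,ds,
\]
and the right side tends to $\cD_t\Gamma$ in $L^2$ for a.e.\ $t$. The Cauchy--Schwarz inequality gives part 1. For part 2, apply it to $g^2-(g^\eps)^2=(g-g^\eps)(g+g^\eps)$. We have $\E_t[(g^\eps\zeta)^2]=\eps\E_t[g^2]$, and $\eps^{-1}\E_t[(g\zeta)^2]=\eps^{-1}\E_t[\E_{t+\eps}[g^2]\zeta^2]\to\E_t[g^2]$ in $L^1$.
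\end{proof}

We also use Titchmarsh's theorem \cite{Ti}. If $h,z\in L^1(0,T)$, their convolution vanishes on $(0,T)$, and $h$ is not a.e.\ zero near the origin, then $z=0$ a.e.

\section{The structure of the optimal control}

Let $\mathcal K$ be the set of adapted, nondecreasing, right-continuous processes $\xi$ on $[0,T]$ with $\xi(0-)=0$ and $\E\xi(T)<\infty$. We identify $\xi$ with the measure $d\xi$ and write $\Delta\xi$ for its jumps.

\begin{problem}\label{problem}
Minimise \eqref{cost} over $\xi\in\mathcal K$, where $X$ is given by \eqref{state}.
\end{problem}

Let $H=L^2(0,T)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, and let $H^1$ be the Sobolev space on $(0,T)$. The following assumptions hold throughout.
\begin{description}
\item[(A1)] $\sigma\ge0$, $\phi\in H^1$, $\rho\in C^2[0,T]$ and $\rho(T)>0$. The function $f$ is continuous. There are $c_0,c_1>0$ such that $F=\partial f/\partial x$ satisfies
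\[
c_0\le\frac{F(t,x)-F(t,y)}{x-y}\le c_1,\qquad |F(t,x)-F(s,x)|\le c_1(1+|x|)|t-s|.
\]
\item[(A2)] $h\in C[0,T]\cap C^2(0,T]$, $h'\in L^1$, and $h>0$ on $(0,\delta_0]$ for some $\delta_0\in(0,T)$. If $h(0)=0$, then as $t\downarrow0$,
\[
th'(t)/h(t)\to a\in(0,\infty),\qquad t^2h''(t)/h(t)=O(1).
\]
\end{description}
Some sign condition on $\rho(T)$ is needed: if $h(0)=0$ and $\rho(T)<0$, the infimum of $J$ is $-\infty$.

\begin{definition}
We call $a$ the \emph{order} of $h$, with $a=0$ if $h(0)>0$. The kernel is \emph{soft} if $h(0)=0$ and $h'\in H$.
\end{definition}

If $h(0)=0$, then $h(sv)/h(s)\to v^a$ as $s\downarrow0$, and $h'(t)=t^{a-1+o(1)}$. So $h$ is soft if $a>1/2$ and is not soft if $a<1/2$. The kernel $t^{1/2}$ is not soft.

\subsection{The adjoint equation and the maximum principle}

Extend $h$ and $h'$ by zero to negative times. Put $h_s=h(\cdot-s)$ and $h'_s=h'(\cdot-s)$, and write $h*\mu=\int h_s\,d\mu(s)$ for a measure $\mu$. With $Z=\sigma B+\xi$, the effect of the history up to time $t$ is the curve $x_t=\phi+\int_{[0,t]}h_s\,dZ(s)\in H$. Thus $x_{0-}=\phi$, $x_T=X$, and
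\begin{equation}\label{parts}
x_t(u)=\phi(u)+h(u-t\wedge u)Z(t\wedge u)+\int_0^{t\wedge u}h'(u-s)Z(s)\,ds .
\end{equation}
For a curve $x$, let $F(x)$ denote the curve $u\mapsto F(u,x(u))$. For $g\in H$ put
\[
\cP g(t)=\rho(t)+\langle g,h_t\rangle .
\]
If $\E\|X\|^2<\infty$, we set
\[
G=F(X),\quad G_t=\E_tG,\quad \pi_t=\cD_tG,\qquad p(t)=\cP G_t(t),\quad q(t)=\langle\pi_t,h_t\rangle .
\]
The continuous process $p$ is the marginal cost of acting at time $t$. Part 1 of the next result is a maximum principle of the kind found in \cite{ALOY,BR}.

\begin{proposition}[Maximum principle]\label{mp}
\begin{enumerate}
\item Problem \ref{problem} has a unique solution. A control with $\E\|X\|^2<\infty$ is optimal if and only if, almost surely,
\begin{equation}\label{foc}
p\ge0\ \text{ on }[0,T],\qquad \int p\,d\xi=0 .
\end{equation}
\item The optimal control satisfies $\xi(T')\le C_{T'}\|h*\xi\|$ for $T'<T$, and
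\begin{equation}\label{bound}
\E_t\big[\|X\|^2+\xi(T)-\xi(t)\big]\le C(1+\|x_t\|^2).
\end{equation}
\item Let $y\in H$, let $\mu$ be a finite deterministic measure on $[t,T]$, and put $p^\circ=\cP F(y)$. Then
\begin{equation}\label{compare}
\E_t\|X-y\|^2\le C\Big[\|x_t+h*\mu-y\|^2+\sigma^2+\int|p^\circ|\,d\mu+(1+\|x_t\|^2)\sup_{[t,T]}(p^\circ)^-\Big].
\end{equation}
\end{enumerate}
Both estimates also hold at $t=0-$. The constant $C$ is locally uniform in $\sigma$, in $h\in H$ and in $\rho,F(\cdot,0)\in C[0,T]$. For $\sigma=0$ the solution is deterministic, and part 1 also holds with the controls and \eqref{foc} restricted to $[t,T]$.
\end{proposition}

The proof is in the Appendix. From now on $\xi$ is the optimal control. It has no jump at $T$, because $p(T)=\rho(T)>0$.

If $g$ is c\`adl\`ag, then $\cP g$ is Lipschitz with right derivative
\begin{equation}\label{first}
(\cP g)'(t)=\rho'(t)-h(0)g(t)-\int_0^{T-t}h'(u)g(t+u)\,du .
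\end{equation}
If $h$ is soft and $g\in H^1$, then $\cP g\in C^2[0,T)$ and
\begin{equation}\label{second}
(\cP g)''(t)=\rho''(t)+h'(T-t)g(T)-\langle g',h'_t\rangle .
\end{equation}
By \eqref{parts}, $\E\sup|G|<\infty$. If $h$ is soft, then $s\mapsto h_s$ is continuous in $H^1$, so $\E\|G\|_{H^1}<\infty$. Let $S$ be the optional projection of $(\cP G)'$ and, for soft $h$, let $Q$ be that of $(\cP G)''$.

\begin{lemma}\label{dynamics}
We have $dp=S\,dt+q\,dB$. The process $S(t)+h(0)F(t,X(t))$ is continuous. For every stopping time $\tau$, $S(\tau)\ge0$ on $\{p(\tau)=0\}$. If $h$ is soft, then
\[
dS=Q\,dt-\langle\pi_t,h'_t\rangle\,dB\quad\text{on }[0,T).
\]
\end{lemma}

\begin{proof}
For $s<t$,
\[
p(t)-p(s)=\E_s\int_s^t(\cP G)'(u)\,du+\int_s^t\langle\pi_u,h_t\rangle\,dB(u).
\]
Sum over a partition and let the mesh tend to zero. The same argument applies to $S(t)=\rho'(t)-\langle G_t,h'_t\rangle$ when $h$ is soft. Continuity holds because the integral in \eqref{first} is continuous in $t$ and bounded by $\|h'\|_{L^1}\sup|G|$. Finally, on $\{p(\tau)=0\}$ we have $\tau<T$ and $0\le\E_\tau\int_\tau^{(\tau+\eps)\wedge T}(\cP G)'$. Divide by $\eps$ and let $\eps\downarrow0$.
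\end{proof}

The next estimate drives all our results. It says that $q$ controls the response of the whole optimal trajectory to a shock at time $t$. This is where we use that the noise and the control share their kernel. The proof adapts the classical difference quotient argument for variational inequalities.

\begin{lemma}\label{key}
For $t<t+\eps\le T$,
\begin{equation}\label{energy}
\max\Big\{c_0\E_t\|X-X^\eps\|^2,\ c_1^{-1}\E_t\|G-G^\eps\|^2\Big\}\le2\sigma\,\E_t\int_t^{t+\eps}q(s)\,ds .
\end{equation}
Consequently, $dt\otimes d\PP$-a.e.,
\begin{equation}\label{pi}
\|\pi_t\|^2\le2c_1\sigma q(t),\qquad \|\cD_tX\|^2\le2\sigma q(t)/c_0 ,
\end{equation}
and $\pi$ and $q$ are bounded.
\end{lemma}

\begin{proof}
Both $B$ and $B^\eps$ are Brownian motions in their joint filtration. Hence $p$ and $p^\eps$ remain the optional projections of $\cP G$ and $\cP G^\eps$ there. Since $\xi=\xi^\eps$ on $[0,t]$, \eqref{foc} gives
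\[
\E_t\langle G-G^\eps,h*\xi-h*\xi^\eps\rangle=\E_t\int_{(t,T]}(p-p^\eps)\,d(\xi-\xi^\eps)\le0 .
\]
By independence and symmetry it follows that
\[
\E_t\langle G-G^\eps,X-X^\eps\rangle\le\sigma\E_t\Big\langle G-G^\eps,\int_t^{t+\eps}h_s\,d(B-B^\eps)\Big\rangle=2\sigma\E_t\int_t^{t+\eps}q\,ds .
\]
Now (A1) gives \eqref{energy}, and Lemma \ref{resample} gives \eqref{pi}. Boundedness follows from $q(t)\le\|h\|\,\|\pi_t\|$.
\end{proof}

\subsection{The optimal control is singular}

\begin{theorem}\label{singular}
Assume (A1), (A2) and $\sigma>0$. Almost surely, the support of $d\xi$ has Lebesgue measure zero and no isolated point.
\end{theorem}

\begin{proof}
The support lies in $\{p=0\}$. By the occupation times formula, $q=0$ a.e.\ on this set. By \eqref{pi}, $\cD_tX$ vanishes there too. Let $M=\int_0^\cdot\one_{\{p=0\}}dB$, fix $s<t<T$, and put $\Delta=M(t)-M(s)$. Then $\E[X\Delta]=0$ in $H$. Since
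\[
\int_0^u(X-\phi)(v)\,dv=\int_0^uh(u-v)Z(v)\,dv,
\]
Titchmarsh's theorem and right-continuity give $\E[Z(v)\Delta]=0$ for all $v<T$. Here $\xi(v)\in L^2$ by Proposition \ref{mp}. Hence
\[
\sigma\E\int_s^t\one_{\{p=0\}}du=-\E\big[(\xi(t)-\xi(s))(M(t)-M(s))\big].
\]
Sum over a partition of $[0,T']$, where $T'<T$. The sum of the right sides tends to zero with the mesh, because $M$ is continuous. So $\{p=0\}$ is null.

An isolated point is an atom, and the atoms are exhausted by stopping times. It therefore suffices to show that
\[
E=\{\nu<t_1,\ p(\nu)=0,\ \xi(t_1)=\xi(\nu)\}
\]
is null for each stopping time $\nu$ and each $t_1<T$. Resample at $t<t_1$. On $E\cap E^\eps\cap\{\nu\le t\}$ the two controls agree on $[0,t_1]$, so there
\[
\|X-X^\eps\|^2\ge\sigma^2\eps V_\eps,\qquad V_\eps=\frac1\eps\Big\|\int_t^{t+\eps}h_s\,d(B-B^\eps)\Big\|^2_{L^2(0,t_1)} .
\]
The variables $V_\eps$ are bounded in $L^2$, and $\E V_\eps\to2\int_0^{t_1-t}h^2$. Let $Y_\eps$ be the conditional probability of $E$ given the increments of $B$ outside $(t,t+\eps]$. These increments are independent of $V_\eps$, and $\one_E\one_{E^\eps}-Y_\eps\to0$ in $L^2$. So \eqref{energy} yields, for a.e.\ $t<t_1$,
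\[
q(t)\ge c_0\sigma\,\PP_t(E)\int_0^{t_1-t}h^2\qquad\text{on }\{\nu\le t\}.
\]
On $E$ the continuous martingale $\PP_t(E)$ is positive. Thus $q$ is bounded away from zero just after $\nu$, while $S$ is pathwise bounded. By the law of the iterated logarithm, $p$ then takes negative values just after $\nu$. Hence $\PP(E)=0$.
\end{proof}

\subsection{A sufficient condition for continuity}

We first show, for every kernel, that a jump requires the drift of $p$ to be nonpositive just before it.

\begin{lemma}\label{entropy}
Almost surely, $S(t-)\le0$ at every $t\in(0,T)$ with $\Delta\xi(t)>0$.
\end{lemma}

\begin{proof}
Suppose not. The process $W(t)=(B(t),G_t)$ is a martingale in $\R\times H$ with bounded integrand. There are $m,R>0$ and $T'<T$ such that, with positive probability, some $\tau\in(0,T')$ satisfies
\begin{equation}\label{badjump}
\Delta\xi(\tau)\ge m,\qquad S(\tau-)>2m,\qquad \xi(\tau)+\sup_{s\le\tau}\|W(s)\|\le R .
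\end{equation}
We shall choose, in this order, $L\le1$, $\delta\le\min\{\delta_0,(T-T')/3\}$, $\kappa\le L$ and $t_0<T'$. Put
\begin{align*}
A&=\Big\{S(t_0)\ge2m,\ \ \xi(t_0)+\sup_{s\le t_0}\|W(s)\|\le R\Big\},\\
\theta&=\inf\big\{t\ge t_0:\ \xi(t)-\xi(t_0)\ge\kappa\ \text{ or }\ \|W(t)-W(t_0)\|\ge2L\big\}\wedge(t_0+\delta).
\end{align*}

\emph{Step 1: the drift stays positive.} On $A\cap\{t_0\le t<\theta\}$, the process $Z$ is bounded on $[0,t]$ by a constant. So is $\|x_t\|$, by \eqref{parts}. Part 2 of Proposition \ref{mp} then bounds $|G_t(u)|$ by a constant for $u\le T-(T-T')/3$. Consider
\[
S(t)=\rho'(t)-h(0)F(t,X(t))-\int_0^{T-t}h'(u)G_t(t+u)\,du .
\]
The integral over $[0,r]$ is uniformly small if $r$ is small. For fixed $r$, the rest of the integral is uniformly continuous in $(t,G_t)$ on bounded sets. By \eqref{parts}, $X(t)-X(t_0)$ is small with $L$ and $\delta$. Hence, if $L$ and $\delta$ are small enough, independently of $t_0$,
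\[
S(t)\ge m\quad\text{on }A\cap\{t_0\le t<\theta\}.
\]

\emph{Step 2: a martingale that bounds the waiting time.} Put
\[
b=\frac m2\int_0^{\delta/2}h,\qquad \kappa=L\wedge\frac{b}{\int_0^\delta h},\qquad
g=\Big(2-\frac1b\int_{t_0}^{t_0+\delta}h(t_0+\delta-s)(\xi(s)-\xi(t_0))\,ds\Big)^+,
\]
and $N(t)=\E_t[g^2]$. If we resample at $t\ge t_0$, the last integral changes by $\int_0^{t_0+\delta}(h*\xi^\eps-h*\xi)$. So $\E_t|g-g^\eps|^2\le C\eps$ by Lemma \ref{key}, and Lemma \ref{resample} gives
\begin{equation}\label{feller}
d\langle N\rangle\le C N\,dt\quad\text{on }[t_0,T].
\end{equation}

If $p(\theta)>0$, then $\theta$ is not in the support of $d\xi$, so $\xi(\theta)-\xi(t_0)<\kappa$. In that case either $\|W(\theta)-W(t_0)\|=2L$, or $\theta=t_0+\delta$ and $g\ge1$. Also, $p(\theta)$ is bounded on $A$. For $t\ge t_0$ let
\[
A_t=A\cap\{t<\theta,\ \|W(t)-W(t_0)\|\le L\}.
\]
On $A_t$, Step 1 and the Burkholder--Davis--Gundy inequality give
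\begin{align*}
m\,\E_t[\theta-t]\le\E_tp(\theta)&\le C'\big(L^{-4}\E_t\|W(\theta)-W(t)\|^4+N(t)\big)\\
&\le C''\big(L^{-4}\delta\,\E_t[\theta-t]+N(t)\big).
\end{align*}
The constant $C''$ does not depend on $\delta$ or $t_0$. We fix $\delta$ so small that the first term can be absorbed. Then
\begin{equation}\label{wait}
0<\E_t[\theta-t]\le CN(t)\quad\text{on }A_t .
\end{equation}

\emph{Step 3: an entropy bound.} By \eqref{badjump} and $\kappa<m$, there is a rational $t_0$ for which
\[
E=A\cap\Big\{\theta\le t_0+\delta/2,\ \ \Delta\xi(\theta)\ge m,\ \sup_{[t_0,\theta]}\|W-W(t_0)\|\le L\Big\}\in\cF_\theta
\]
has positive probability. On $E$ we have $g=0$, hence $N(\theta)=0$. Apply It\^o's formula to $(N+r)\log(N+r)$ and let $r\downarrow0$. With \eqref{feller} and \eqref{wait} we get, on $A_t$,
\[
\E_t[N(\theta)\log N(\theta)]-N(t)\log N(t)\le C\,\E_t[\theta-t]\le C_*N(t).
\]
Since $N(\theta)$ vanishes on $E$, Jensen's inequality bounds the left side below by $-N(t)\log\PP_t(E^c)$. Thus $\PP_t(E^c)\ge e^{-C_*}$ on $A_t$. On $E$, let $t\uparrow\theta$ through the rationals. By continuity of martingales, $\PP_t(E^c)\to\PP_\theta(E^c)=0$. This is a contradiction.
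\end{proof}

\begin{theorem}[Continuity]\label{continuous}
Assume (A1) and (A2). If $h$ is not soft, the optimal control is almost surely continuous on $(0,T]$.
\end{theorem}

\begin{proof}
Let $\tau$ be a stopping time. We work on the event where $0<\tau<T$ and $\Delta:=\Delta\xi(\tau)>0$. There $p(\tau)=0$ and $S(\tau-)\le0\le S(\tau)$. If $h(0)>0$, this contradicts Lemma \ref{dynamics}, which gives $S(\tau-)-S(\tau)\ge c_0h(0)^2\Delta$.

Now let $h(0)=0$ and $h'\notin H$. Then $a\le1/2$, $S$ is continuous, and $S(\tau)=0$. Put
\[
U(t)=\int_0^{T-t}h'(u)G(t+u)\,du,
\]
and let $\delta_r$ denote the forward difference with step $r$. For small $\eps$,
\[
0\le\E_\tau p(\tau+\eps)=O(\eps^2)-\int_0^\eps\E_\tau[\delta_rU(\tau)]\,dr .
\]
We reach a contradiction by showing that $\E_\tau[\delta_rU(\tau)]/r\to\infty$ as $r\downarrow0$.

We may assume $\tau<T-2\eta$, where $\eta>0$ is a constant with $h'>0$ on $(0,2\eta]$. Let $k=\chi h'$, where $0\le\chi\le1$ is smooth, equals $1$ near $0$ and vanishes beyond $\eta$. For $r\le\eta$ put
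\[
I(r)=\int_0^\eta k(u)\,\delta_rh(u)\,du,\qquad k_r(u)=\int_{u-r}^uk .
\]
By Fatou's lemma, $I(r)/r\to\infty$. Moreover
\begin{equation}\label{kr}
\|k_r\|^2=\iint k(u)k(v)(r-|u-v|)^+\,du\,dv\le2rI(r).
\end{equation}
Below, $K$ denotes finite $\cF_\tau$-measurable variables that do not depend on $r$.

The noise before $\tau$ contributes to $X(\tau+v)$ the amount
\[
y(v)=\sigma h(v+\tau)B(\tau)-\sigma\int_0^\tau h'(v+w)\big(B(\tau)-B(\tau-w)\big)\,dw .
\]
The path of $B$ is $\frac13$-H\"older and $|h''(v)|\le Cv^{a-2-1/8}$. So $|y'(v)|\le Kv^{a-1+5/24}$, which is $o(h'(v))$ as $v\downarrow0$. Hence $\Delta h'+y'\ge\frac\Delta2h'-K$ on $(0,2\eta]$.

The noise after $\tau$ contributes $Y(v)=\sigma\int_\tau^{\tau+v}h(\tau+v-s)\,dB(s)$. Since $h'-k$ is bounded, $\E_\tau|\delta_rY(u)|\le C(\|k_r\|+r)$. The rest of $d\xi$ contributes at least $-Cr\xi(T)$ to $\delta_rX$, because $h'$ is bounded below. By (A1), for $u\le\eta$,
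\[
\E_\tau[\delta_rG(\tau+u)]\ge\frac{c_0\Delta}2\,\delta_rh(u)-K(r+\|k_r\|)-c_1|\delta_r\phi(\tau+u)| .
\]
Integrate against $k$, and note that $\int k(u)|\delta_r\phi(\tau+u)|\,du\le\|k_r\|\,\|\phi'\|$. The part of $U$ with kernel $h'-k$ is Lipschitz with constant $C\|G\|$. Using \eqref{kr}, we obtain
\[
\E_\tau[\delta_rU(\tau)]\ge\frac{c_0\Delta}2I(r)-K\big(r+\sqrt{rI(r)}\big).
\]
Since $I(r)/r\to\infty$, the claim follows.
\end{proof}

\subsection{Necessity of the condition}

In this subsection the kernels are soft. A nonnegative function with second derivative at least $K$ grows quadratically away from a zero. The next lemma shows that small noise does not spoil this growth.

\begin{lemma}\label{growth}
Let $K>0$ satisfy $K\ge32c_1\sigma\|h'\|^2$. Let $\nu,\theta$ be stopping times, $A\in\cF_\nu$ and $T'<T$. Suppose that on $A$ we have $\nu\le\theta\le T'$, $p(\nu)=0$, $Q\ge K$ a.e.\ on $[\nu,\theta]$, and $|B(\theta)-B(\nu)|\le1$. Then
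\[
\E[\one_Ap(\theta)]\ge\frac K4\,\E[\one_A(\theta-\nu)^2].
\]
\end{lemma}

\begin{proof}
All expectations are taken over $A$. Put $M(t)=-\int_\nu^t\langle\pi_s,h'_s\rangle\,dB(s)$. Since $S(\nu)\ge0$, Lemma \ref{dynamics} gives
\begin{equation}\label{split}
p(\theta)=\Gamma+\int_\nu^\theta M\,dt+\int_\nu^\theta q\,dB,\qquad \Gamma\ge\frac K2(\theta-\nu)^2 .
\end{equation}
Let $d^2=\E(\theta-\nu)^2$, $n^2=\E M(\theta)^2$ and $w=\E p(\theta)+dn$. As $|M|$ is a submartingale,
\[
\E\int_\nu^\theta|M|\,dt\le\E[(\theta-\nu)|M(\theta)|]\le dn .
\]
Taking expectations in \eqref{split} gives $Kd^2/2\le\E\Gamma\le w$. Multiplying \eqref{split} by $B(\theta)-B(\nu)$ first gives
\[
\E\int_\nu^\theta q\,dt\le\E p(\theta)+\E\Gamma+dn\le2w .
\]
By \eqref{pi}, $n^2\le4c_1\sigma\|h'\|^2w\le Kw/8$. Hence $dn\le w/2$, and $\E p(\theta)\ge w/2\ge Kd^2/4$.
\end{proof}

We mark the objects of the noiseless problem, $\sigma=0$, with a star. An atom of $\xi^*$ at $t_*\in(0,T)$ is a \emph{nondegenerate impulse} if $(p^*)''(t_*)>0$.

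\begin{theorem}[Impulses survive noise]\label{stable}
Let $(h,\phi,F,\rho)$ and $(h^n,\phi_n,F_n,\rho_n,\sigma_n)$ satisfy (A1) and (A2) with the same $c_0,c_1$ and with soft kernels. Suppose that
\begin{itemize}
\item $h^n\to h$ in $H^1$ and in $C^1_{\rm loc}(0,T]$, and $\phi_n\to\phi$ in $H^1$;
\item $F_n\to F$ locally uniformly, $\rho_n\to\rho$ in $C^2$, and $\sigma_n\to0$.
\end{itemize}
Suppose that $\xi^*$ has a nondegenerate impulse of size $m$ at $t_*$. Then, for every $\eps\in(0,m/2)$, the optimal controls $\xi_n$ satisfy
\[
\PP\big(\Delta\xi_n(t)\ge m-2\eps\ \text{ for some }t\text{ with }|t-t_*|<\eps\big)\to1 .
\]
\end{theorem}

\begin{proof}
Put $K=(p^*)''(t_*)/2$, and let $\cP_n$ be the operator $\cP$ for the $n$th data. We use two compactness facts.

(a) For each $R$ there is $\eta>0$ such that $(\cP g)''\ge K$ and, for large $n$, $(\cP_ng)''\ge K$ on $[t_*-\eta,t_*+\eta]\subset(0,T)$, whenever $\|g\|_{H^1}\le R$ and $\|g-G^*\|\le\eta$. This follows from \eqref{second}, since a sequence bounded in $H^1$ and convergent in $H$ converges weakly in $H^1$.

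(b) If measures $\mu_j$ have bounded mass and $h*\mu_j\to h*\xi^*$ in $H$, then $\mu_j[0,t]\to\xi^*(t)$ at every continuity point $t<T$. Indeed, by Titchmarsh's theorem every weak limit point equals $\xi^*$ on $[0,T)$.

\emph{Step 1: a delayed impulse is made at once.} For $0\le\beta\le m-\eps$ let
\[
x^\beta=\phi+h*\xi^*|_{[0,t_*)}+\beta h_{t_*}.
\]
For $t\ge t_*$ let $\mu^{t,\beta}$ solve the noiseless problem with $\phi$ replaced by $x^\beta$ and with controls restricted to $[t,T]$. Let $y^{t,\beta}$ be its trajectory and $p^{t,\beta}=\cP F(y^{t,\beta})$. By \eqref{foc}, $\mu^{t_*,\beta}$ consists of $\xi^*|_{(t_*,T]}$ and an atom $m-\beta$ at $t_*$, so $y^{t_*,\beta}=X^*$.

The masses of the $\mu^{t,\beta}$ are bounded, by \eqref{coercive} below. So the curves $F(y^{t,\beta})$ are bounded in $H^1$. Choose $R$ larger than this bound and than the bound in Step 3, which does not depend on $\eta$ or $\delta$. Then take $\eta$ from (a).

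Moving the mass of $\mu^{t_*,\beta}$ on $[t_*,t]$ to the point $t$ changes its cost by $o(1)$ as $t\downarrow t_*$. By uniform convexity, $y^{t,\beta}\to X^*$ in $H$, uniformly in $\beta$. Using (b), choose $\delta\in(0,\eta)$ such that for $t_*\le t\le t_*+\delta$ and all $\beta$,
\[
\|F(y^{t,\beta})-G^*\|\le\eta/2,\qquad \mu^{t,\beta}[t,t_*+\eta)>0 .
\]
We claim that for these $t$,
\begin{equation}\label{atonce}
p^{t,\beta}(t)=0 .
\end{equation}
Otherwise $t>t_*$, and $p^{t,\beta}$ has a zero in $(t,t_*+\eta)$, which is a local minimum. By the convexity in (a), $p^{t,\beta}\ge0$ on all of $[t_*,T]$. Then $\mu^{t,\beta}=\mu^{t_*,\beta}$ by uniqueness. This is impossible, because the latter measure charges $t_*$.

\emph{Step 2: the start of the impulse.} By \eqref{bound} and \eqref{compare} at $t=0-$, $\E\xi_n(T)$ is bounded and $\E\|X_n-X^*\|^2\to0$. By (b), $\xi_n(t)\to\xi^*(t)$ in probability at continuity points $t<T$. Hence
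\[
\nu_n=\inf\{t:\ \xi_n(t)\ge\xi^*(t_*-)+\eps\}\wedge T\ \to\ t_*
\]
in probability. Also $p_n(\nu_n)=0$ when $\nu_n<T$. Put $\beta_n=\xi_n(\nu_n)-\xi^*(t_*-)$. Since $\Delta\xi_n(\nu_n)\ge\beta_n-\eps$, it suffices to show that $\PP(\beta_n\le m-\eps)\to0$.

Let $V_n(t)=\int_0^th^n_s\,dB(s)$, a martingale in $H^1$ with uniformly bounded integrand. By \eqref{parts} and the convergence of $\xi_n$, there are constants $\eps_n\downarrow0$ such that
\[
A_n=\Big\{0\le\beta_n\le m-\eps,\quad |\nu_n-t_*|+\|x^n_{\nu_n}-x^{\beta_n}\|+\sigma_n\|V_n(\nu_n)\|_{H^1}\le\eps_n\Big\}
\]
differs from $\{\beta_n\le m-\eps\}$ by an event of vanishing probability. We show that $\PP(A_n)=0$ for large $n$.

\emph{Step 3: the impulse cannot stop halfway.} Put $W_n=(B,V_n)$ and
\[
\theta_n=\inf\big\{t\ge\nu_n:\ \xi_n(t)-\xi_n(\nu_n)\ge\eps_n\ \text{ or }\ \|W_n(t)-W_n(\nu_n)\|_{\R\times H^1}\ge1\big\}\wedge(t_*+\delta).
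\]
For large $n$, $\theta_n>\nu_n$ on $A_n$. Below, $o(1)$ denotes deterministic null sequences that do not depend on $t$.

Fix $t$ and work on $A_n\cap\{\nu_n\le t<\theta_n\}$. There $\xi_n(t)\le\xi^*(t_*)+1$, so $x^n_t$ is bounded in $H^1$ by a constant. By \eqref{bound}, the same holds for $G^n_t$. This is the bound used to choose $R$. Moreover $\|x^n_t-x^{\beta_n}\|=o(1)$.

Apply \eqref{compare} for the $n$th data with $\mu=\mu^{t\vee t_*,\beta}$ and $y=y^{t\vee t_*,\beta}$, for rational $\beta$ within $\eps_n$ of $\beta_n$. The function $\cP_nF_n(y)$ is within $o(1)$ of $p^{t\vee t_*,\beta}$. The latter is nonnegative on $[t,T]$ and vanishes on the support of $\mu$. Hence $\|G^n_t-F(y)\|=o(1)$. By (a) and \eqref{atonce},
\[
Q_n(t)=(\cP_nG^n_t)''(t)\ge K,\qquad p_n(t)\le o(1).
\]
For $t<t_*$, the second inequality uses $t_*-t\le\eps_n$ and $p^*(t_*)=0$.

By continuity, $p_n(\theta_n)\le o(1)$ on $A_n$. Furthermore $p_n(\theta_n)=0$ unless $W_n$ has moved by $1$ or $\theta_n-\nu_n\ge\delta/2$. Put $d_n^2=\E[\one_{A_n}(\theta_n-\nu_n)^2]$. By the Burkholder--Davis--Gundy and Markov inequalities, these two exceptions have probability at most $C(1+\delta^{-2})d_n^2$ within $A_n$. Lemma \ref{growth} now gives
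\[
\frac K4d_n^2\le\E[\one_{A_n}p_n(\theta_n)]\le o(1)\,d_n^2 .
\]
Thus $d_n=0$ for large $n$, and so $\PP(A_n)=0$.
\end{proof}

\begin{corollary}\label{iff}
Let $h$ satisfy (A2). The optimal control is almost surely continuous on $(0,T]$ for all data satisfying (A1) with $\sigma>0$ if and only if $h$ is not soft.
\end{corollary}

\begin{proof}
One direction is Theorem \ref{continuous}. Let $h$ be soft, and take any $\phi$, $f$, $m>0$ and $t_*\in(0,T)$. The function $w(t)=-\langle F(\phi+mh_{t_*}),h_t\rangle$ is continuous on $[0,T]$ and $C^2$ on $[0,T)$. Put
\[
\rho(t)=w(t_*)+w'(t_*)(t-t_*)+K(t-t_*)^2
\]
with $K$ large. Then $\rho(T)>0$, and $\rho-w$ is nonnegative with a nondegenerate zero at $t_*$. By \eqref{foc}, $\xi^*$ is a single nondegenerate impulse of size $m$. Apply Theorem \ref{stable} with fixed data and $\sigma_n\downarrow0$.
\end{proof}

\subsection{Jumps for all data}

When $a>1/2$, we need neither special prices nor small noise. The noise itself can bring the system to a state from which an impulse is optimal.

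\begin{theorem}\label{always}
Assume (A1), (A2), $\sigma>0$ and $a>1/2$. For every $T'\in[0,T)$, the optimal control jumps in $(T',T)$ with positive probability.
\end{theorem}

\begin{proof}
\emph{Step 1: steering by the noise.} For $t\ge T-\delta_0$ we have $h_t\ge0$ and $X\ge x_t+\sigma\int_t^Th_s\,dB(s)$. Hence
\begin{equation}\label{Pi}
p(t)\ge\Pi(t,x_t),\qquad \Pi(t,x):=\cP F(x)(t)-c_1\sigma\|h\|^2\sqrt{T-t}.
\end{equation}
The function $\Pi$ is continuous, and nondecreasing in $x$. Let $\Sigma_t$ be the support of the law of $x_t$ in $H^1$. Fix $t_0\in(T-\delta_0,T)$. Then
\[
x_{t_0}\ge x_{T-\delta_0}+\sigma\int_{T-\delta_0}^{t_0}h_s\,dB(s).
\]
The two terms are independent. The support of the second contains all multiples of $\int_{T-\delta_0}^{t_0}h_s\,ds$, which is positive on $[t_0,T]$. So there is $x^0\in\Sigma_{t_0}$ with $\Pi(t_0,x^0)>0$.

Let $t_0<t_1<t_2<T$ and $A_0,A_1>0$, and put $x=x^0+A_0h_{t_0}-A_1h_{t_1}$. We claim that $x\in\Sigma_{t_2}$ if
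\begin{equation}\label{steer}
\Pi(\cdot,x^0+A_0h_{t_0})>0\ \text{ on }[t_0,t_1],\qquad \Pi(\cdot,x)>0\ \text{ on }[t_1,t_2].
\end{equation}
Let $z$ be a Lipschitz function that rises steeply by $A_0$ just after $t_0$, falls steeply by $A_1$ just after $t_1$, and is otherwise constant. The path $x^0+\int_{t_0}^th_s\,dz(s)$, $t\le t_2$, ends as close to $x$ as we wish. By monotonicity and continuity, $\Pi>0$ along it.

By the Cameron--Martin theorem and independence, $x_{t_0}+\sigma\int_{t_0}^th_s\,dB(s)$ stays in any given $H^1$-tube around this path with positive probability. If the tube is narrow, \eqref{Pi} and the continuity of $p$ show that the control does not act on $(t_0,t_2]$ on this event. This proves the claim.

\emph{Step 2: the choice of the state.} Since $h'/h\to\infty$ at the origin, we can fix $t_1$ so close to $T$ that $h$ increases on $[0,T-t_1]$ and $\log(h_{t_1}/h_{t_0})$ has positive derivative on $(t_1,T]$. Put
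\[
\varphi_2=h_{t_1}/h(T-t_1),\qquad \varphi_1=c\,\big(h_{t_0}-h(T-t_0)\varphi_2\big).
\]
Then $0\le\varphi_2\le\varphi_2(T)=1$, $\varphi_1>0$ on $[t_1,T)$, $\varphi_1(T)=0$, and $c>0$ can be chosen so that $\varphi_1'(T)=-1$. By regular variation there is $c_2>0$ with
\[
\langle\varphi_1,h_t\rangle\ge c_2(T-t)\int_0^{T-t}h,\qquad t_1\le t\le T .
\]
Fix $0<\kappa<\min\{1,c_0c_2/c_1\}$. For $\lambda>0$ and small $s>0$ put
\[
\Lambda=\frac1{sh(s)},\qquad x^{(s)}=x^0+\lambda\Lambda\Big(\frac{\varphi_1}s-\kappa\varphi_2\Big).
\]
For $t_1\le t\le T-s$, (A1) gives
\begin{equation}\label{lower}
\cP F(x^{(s)})(t)\ge\rho(t)+\big(\lambda\Lambda(c_0c_2-c_1\kappa)-C\big)\int_0^{T-t}h .
\end{equation}
Since $\rho(T)>0$ and $\Lambda\to\infty$, the second condition in \eqref{steer} holds with $t_2=T-s$ for small $s$. So does the first, because $A_0\to\infty$. Thus, for each $\lambda$, we have $x^{(s)}\in\Sigma_{T-s}$ for all small $s$.

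\emph{Step 3: rescaling.} Consider the problem on $[T-s,T]$ with $\phi=x^{(s)}$. Put $u=T-s+sv$ for $v\in[0,1]$, divide the state by $\Lambda$, and multiply the control by $h(s)/\Lambda$. This leaves $p$ unchanged and gives a problem on $[0,1]$ with data
\[
\frac{h(sv)}{h(s)},\qquad \frac{x^{(s)}(u)}\Lambda,\qquad \frac{F(u,\Lambda y)}\Lambda,\qquad \rho(u),\qquad \frac{\sigma\sqrt s\,h(s)}\Lambda .
\]
Along a sequence $s\downarrow0$ that does not depend on $\lambda$, these converge in the sense of Theorem \ref{stable} to
\[
v^a,\qquad \lambda(1-v-\kappa),\qquad F_0(y),\qquad \rho(T),\qquad 0 .
\]
Here $F_0$ is given by the Arzel\`a--Ascoli theorem. It vanishes at zero and has difference quotients in $[c_0,c_1]$. The kernels converge in $H^1$ because their derivatives are bounded by $Cv^{a'-1}$ with $1/2<a'<a$.

\emph{Step 4: the limit problem has an impulse.} In terms of the remaining time $r=1-v$, the marginal cost of the zero control is
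\[
\psi_\lambda(r)=\rho(T)+\int_0^r(r-w)^aF_0(\lambda(w-\kappa))\,dw .
\]
We have $\psi_\lambda(0)=\rho(T)$, and $\psi_\lambda(1)\ge\rho(T)$ by \eqref{lower}. Also $\psi_0\equiv\rho(T)$, and $\psi_\lambda(\kappa)\to-\infty$ as $\lambda\to\infty$. Let $\lambda_0>0$ be the largest $\lambda$ with $\psi_\lambda\ge0$ on $[0,1]$. Then $\psi_{\lambda_0}$ has a zero $r_0\in(0,1)$. In the formula
\[
\psi_{\lambda_0}'(r)=ar^a\int_0^1(1-w)^{a-1}F_0(\lambda_0(rw-\kappa))\,dw,
\]
the integral increases in $r$ at a rate bounded below by a positive constant. So $r_0$ is the only zero, and $\psi_{\lambda_0}''(r_0)>0$.

For $\lambda>\lambda_0$ the zero control violates \eqref{foc}, so $\xi^*\ne0$. Let $\lambda\downarrow\lambda_0$. By \eqref{bound} and \eqref{compare}, the optimal trajectories stay bounded in $H^1$ and converge in $H$ to the uncontrolled trajectory for $\lambda_0$. Thus $p^*(v)\to\psi_{\lambda_0}(1-v)$ uniformly. As in fact (a) above, $(p^*)''>0$ on a fixed neighbourhood of $1-r_0$. Hence, for $\lambda$ slightly larger than $\lambda_0$, $p^*$ has exactly one zero and $\xi^*$ is a nondegenerate impulse. Fix such a $\lambda$.

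\emph{Step 5: conclusion.} There are arbitrarily small $s$ with the following property. For every $x$ in some $H^1$-neighbourhood $\mathcal N$ of $x^{(s)}$, the solution of the problem on $[T-s,T]$ with $\phi=x$ jumps in $(T-s,T)$ with probability at least $1/2$. Otherwise we could choose exceptions whose rescaled data converge as in Step 3, contradicting Theorem \ref{stable}.

By Step 2, $\PP(x_{T-s}\in\mathcal N)>0$. Conditionally on $\cF_{T-s}$, the control $\xi-\xi(T-s)$ satisfies \eqref{foc} for the problem with $\phi=x_{T-s}$. It is therefore the solution of that problem, and the theorem follows.
\end{proof}

\begin{remark}\rm
Theorems \ref{continuous} and \ref{always} decide the existence of jumps from the kernel alone, except for soft kernels of order exactly $1/2$. An example is a kernel equal to $t^{1/2}/|\log t|$ near zero. For these we have proved jumps only for suitable data. The jumps in Theorem \ref{always} lie near the horizon and may be rare, whereas those in Theorem \ref{stable} are typical. We do not know whether jumps occur in every time interval for all data.
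\end{remark}

\section{Application to optimal harvesting with memory}

\subsection{Harvesting with a distributed lag}

Let the population density $Y$ satisfy
\[
Y(t)=y_0(t)+\int_0^tb_0(t-s)Y(s)\,ds+\int_{[0,t]}h_0(t-s)\big(\sigma\,dB(s)-d\xi(s)\big),
\]
where $y_0\in H^1$, $b_0\in C^2[0,T]$ and $\sigma>0$. We take $h_0(t)=t^{\alpha-1}w(t)$ with $\alpha\ge1$, $w\in C^2[0,T]$ and $w(0)>0$.

\begin{problem}\label{harvest}
Maximise $\E\big[\int_0^Tf_0(t,Y(t))\,dt+\int_{[0,T]}f_1(t)\,d\xi(t)\big]$ over $\xi\in\mathcal K$.
\end{problem}

We assume that $f(t,x)=-f_0(t,-x)$ and $\rho=-f_1$ satisfy (A1). So the utility $f_0$ is uniformly concave, and harvesting is unprofitable at the very end of the season.

\begin{theorem}\label{fish}
Under these assumptions, Problem \ref{harvest} has a unique solution. Its harvesting times almost surely form a Lebesgue null set without isolated points.
\begin{enumerate}
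\item If $1\le\alpha\le3/2$, the cumulative harvest is almost surely continuous on $(0,T]$.
\item If $\alpha>3/2$, it jumps in $(0,T)$ with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r\in C^2[0,T]$ be the resolvent of $b_0$, so that $r=b_0+b_0*r$. Then $X=-Y$ solves \eqref{state} with Brownian motion $-B$, $\phi=-y_0-r*y_0$ and $h=h_0+r*h_0$. Near zero, the $j$th derivative of $r*h_0$ is $O(t^{\alpha-j})$ for $j=0,1,2$. So $h$ satisfies (A2) with $a=\alpha-1$, and it is soft exactly when $\alpha>3/2$. Apply Proposition \ref{mp} and Theorems \ref{singular}, \ref{continuous} and \ref{always}.
\end{proof}

\subsection{Finite-dimensional memory}

A stage-structured model leads to a diffusion in $\R^d$,
\[
dY(t)=AY(t)\,dt+b\,\big(\sigma\,dB(t)+d\xi(t)\big),\qquad X(t)=c^\top Y(t),
\]
with deterministic $Y(0-)$. This is \eqref{state} with $h(t)=c^\top e^{tA}b$. Suppose that $h\not\equiv0$. After changing the sign of $X$ if necessary, (A2) holds, and $a$ is the least integer $j\ge0$ with $c^\top A^jb\ne0$. Theorems \ref{continuous} and \ref{always} give the following.

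\begin{corollary}
Assume (A1), $\sigma>0$ and $h\not\equiv0$. The control minimising \eqref{cost} is almost surely continuous on $(0,T]$ if and only if $c^\top b\ne0$.
\end{corollary}

\begin{remark}\rm
Jumps can be typical even with constant coefficients. Let
\[
dX=V\,dt,\qquad dV=\sigma\,dB+d\xi,\qquad X(0)=18+m,\quad V(0-)=-12-m,
\]
where $m>0$, and minimise $\E[\frac12\int_0^2X^2\,dt+\xi(2)]$. For $\sigma=0$, an impulse $m$ at time $1$ gives $X(t)=18-12t$ and $p(t)=3(t-1)^2-2(t-1)^3$ on $[1,2]$. On $[0,1]$ we have $p''=X>0$. So this impulse is optimal and nondegenerate. By Theorem \ref{stable}, as $\sigma\downarrow0$ the optimal control has a jump of nearly $m$ close to time $1$, with probability tending to one. By the proof of Theorem \ref{singular}, further action follows in every right neighbourhood of that jump.
\end{remark}

\section{Appendix}

We prove Proposition \ref{mp}. We may assume $f(t,0)=0$, and we put $\Phi(x)=\int_0^Tf(t,x(t))\,dt$.

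\emph{Coercivity.} For large $\lambda$, $\int_0^rh(u)e^{-\lambda u}du>0$ for all $r\in(0,T]$. Since $\rho(T)>0$, a large multiple $\ell$ of $e^{-\lambda u}$ satisfies
\[
\langle h_s,\ell\rangle>0\quad(s<T),\qquad \min_{s\le T}\big(\rho(s)+\langle h_s,\ell\rangle\big)>0 .
\]
The first inequality gives $\mu[0,T']\le C_{T'}\|h*\mu\|$ for every finite measure $\mu$. The second, with (A1), gives
\begin{equation}\label{coercive}
\Phi(x+h*\mu)+\int\rho\,d\mu\ge c\big(\|h*\mu\|^2+\mu[0,T]\big)-C(1+\|x\|^2).
\end{equation}
The second inequality persists, with the same $\ell$, under small changes of $\rho$ and $h$. This gives the stated uniformity of the constants.

\emph{Existence and uniqueness.} By \eqref{coercive}, $\E\xi_n(T)$ is bounded along a minimising sequence. By \cite[Lemma 3.5]{Ka}, such a sequence of optional random measures has a subsequence whose Ces\`aro means converge weakly, almost surely, to an optional random measure. The means are still minimising, by convexity. Since $s\mapsto h_s$ is continuous in $H$, their pathwise costs converge. Fatou's lemma and \eqref{coercive} show that the limit is in $\mathcal K$ and is optimal.

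Strict convexity determines $X$, and Titchmarsh's theorem then determines $\xi$ on $[0,T)$. An atom at $T$ would only add cost.

\emph{Optimality conditions.} A control $\mu\in\mathcal K$ has finite cost exactly when $\E\|h*\mu\|^2<\infty$. In that case $|h|*\mu\le h*\mu+C\mu[0,T-\delta_0]$ is square integrable too. Optional projection is therefore allowed, and it gives
\[
\E\Big[\langle G,h*\mu\rangle+\int\rho\,d\mu\Big]=\E\int p\,d\mu .
\]
By convexity, $\xi$ is optimal if and only if $\E\int p\,d(\mu-\xi)\ge0$ for all such $\mu$. This follows from \eqref{foc}. Conversely, take $\mu=0$, $\mu=2\xi$, and $\xi$ plus a unit atom at $t$ on an event in $\cF_t$. Together with the continuity of $p$, these choices give \eqref{foc}.

For $\sigma=0$ the same arguments apply to deterministic measures on $[t,T]$. For $t=0$, the deterministic minimiser satisfies \eqref{foc} and so is optimal in $\mathcal K$.

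\emph{Estimates.} Compare $\xi$ with the control that does nothing after $t$ on a given event in $\cF_t$. With \eqref{coercive}, this gives \eqref{bound}. For \eqref{compare}, let $\tilde\xi=\xi|_{(t,T]}$ and write
\[
X-y=\Big(x_t+h*\mu-y+\sigma\int_t^Th_s\,dB(s)\Big)+h*(\tilde\xi-\mu).
\]
By \eqref{foc},
\[
\E_t\langle G-F(y),h*(\tilde\xi-\mu)\rangle=\E_t\int(p-p^\circ)\,d(\tilde\xi-\mu)\le\int p^\circ\,d\mu+\sup_{[t,T]}(p^\circ)^-\,\E_t[\xi(T)-\xi(t)].
\]
We also have $c_0\|X-y\|^2\le\langle G-F(y),X-y\rangle$ and $\|G-F(y)\|\le c_1\|X-y\|$. Young's inequality and \eqref{bound} now give \eqref{compare}.\hfill$\square$

\end{document}
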